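# How far Newton's method can be accelerated: worst-case optimality of the Super-Halley method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-linear equations in Banach spaces under Kantorovich-type conditions with a polynomial majorant. For a general family of plans for evaluating derivatives, whole or along chosen directions, we construct an iterative method and a majorizing sequence. We prove that in $\ell^1$ the resulting error estimate is exactly the least worst-case error of all deterministic algorithms that follow the plan. The same holds in $\mathbb R^N$ with the 1-norm when $N$ is large enough for the number of evaluations. In this sense the Super-Halley, Chebyshev and Euler methods are each optimal, after every step, for the information they use. We also obtain an exact result in $\ell^1$ for matrix-free algorithms with a given number of linear solves.

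*Keywords:* Non-linear equation; Super-Halley method; Kantorovich assumptions; Majorizing sequence; Optimal algorithm

## 1. Introduction

Many iterations have been proposed to accelerate Newton's method for an equation $F(x)=0$ in Banach spaces. They are usually compared by their order, or by the error bounds given by the majorant principle [11]. Such bounds rank the methods already known, but they do not tell us whether a better one remains to be found.

Starting from the degree of logarithmic convexity,
$$L_F(x)=F'(x)^{-1}F''(x)\big(F'(x)^{-1}F(x),\,\cdot\,\big),$$
Gutiérrez and Hernández [9] derived the Super-Halley method
$$x\mapsto x-\Big[I+\tfrac12L_F(x)\big(I-L_F(x)\big)^{-1}\Big]F'(x)^{-1}F(x).\tag{1}$$
They worked under conditions of the kind used by Yamamoto [17], which are described by a cubic polynomial $p$. They proved that the error after $n$ steps is at most the error $\varepsilon_n$ of the same method applied to $p$. In an example they found this bound smaller than those of the Chebyshev and Halley methods. When $p$ has a double root, they obtained only linear convergence.

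The bound $\varepsilon_n$ is attained for $F=p$, as are the bounds of Gragg and Tapia [7] for Newton's method. So the analysis of (1) cannot be improved. We prove that the method cannot be improved either.

A step of (1) evaluates $F$ and $F'$ at a point $z$, and then one linear operator $F''(z)(v,\cdot)$. Consider any deterministic algorithm that makes $n$ steps of this kind. It may use finitely many points and directions in each step, remember all previous values, and process them in any way. We construct a polynomial operator on $\ell^1$ that satisfies the same conditions and for which the error of this algorithm is at least $\varepsilon_n$. If one point and one direction are used per step, $\mathbb R^N$ with the 1-norm and $N=4^{n+1}$ suffices. Hence no such algorithm has a better estimate valid in all Banach spaces.

This is one case of Theorem 4.3, which gives the exact minimax error and an optimal method for plans involving derivatives of any order. Chebyshev's method is optimal when the second derivative is available through vectors $F''(z)(v,w)$. Euler's method is optimal when it is available as a whole bilinear operator.

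We prove three further results.

- In $\ell^1$, the methods that use no whole derivative of order above one stay optimal among matrix-free algorithms that solve linear systems in the same pattern (Theorem 4.4).
- If $p$ has a double root, linear convergence in $\ell^1$ is unavoidable for algorithms that evaluate only vectors and linear operators. The whole second derivative gives order at least $3/2$ (Corollary 4.6).
- If the root is simple and the non-linear coefficients of $p$ are positive, we find the best order for plans such as that of (1) in every infinite-dimensional Banach space, with a bounded number of points and directions per step (Corollary 4.7).

We do not claim the exact constants for other norms, and we do not treat randomized algorithms.

Earlier optimality results for these iterations concern the order of convergence: see Traub [14] and Woźniakowski [16], and the recent Refs. [2,3] for multipoint methods. Newton steps on a Taylor polynomial were studied by Traub and Woźniakowski [15]. Building the operator while the algorithm runs is the resisting oracle technique of Nemirovsky and Yudin [12], used with derivative information in Refs. [1,18]. The closest exact result known to us is due to Jang and Ryu [10], who show that higher derivatives do not improve on Picard iteration for contractions. In our classes higher derivatives do help, and we determine by exactly how much. Lemma 2.2 is suggested by the description of Newton's iterates as sums over trees by Esparza, Kiefer and Luttenberger [5] (see also Ref. [4]).

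## 2. The methods for scalar equations

Let $q\geqslant1$ and
$$p(t)=a-t+\sum_{j=2}^{q+1}\frac{b_j}{j!}t^j,\tag{2}$$
where $a>0$ and the $b_j\geqslant0$ are not all zero. We suppose that $p$ has a positive root and call $r$ the smallest one. Then $p>0$ and $p'<0$ on $[0,r)$, and $p''(r)>0$. We put
$$\varphi(t)=t+p(t)=\sum_{j=0}^{q+1}c_jt^j,$$
so that $c_0=a$ and $c_1=0$. The Taylor polynomial of degree $m$ of a function or operator $g$ at $z$ is written $T^m_zg$.

A *step of type* $(m;d_1,\dots,d_k)$ consists of $k$ *rounds*, where $0\leqslant d_i\leqslant m\leqslant q$, and $k=1$ if $m=0$. The number $m$ is the highest order of derivative used in the step. The number $d_i$ is the number of arguments of a derivative that may be left free in the $i$th round. Thus $d_i=0$ stands for vectors, $d_i=1$ for linear operators, and so on.

A *plan* is a finite or infinite sequence of steps. We number its rounds consecutively, $l=1,2,\dots$. We write $m_l$ and $d_l$ for the parameters of round $l$, and $l^*$ for the first round of the step that contains it. We always assume $d_1\geqslant1$. A plan is *linear* if $d_l\leqslant1$ for every $l$.

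Starting from $t_0=0$ and $\mu_0=0$, we define the polynomials
$$\omega_l=T^{m_l}_{t_{l^*-1}}(\varphi-\mu_{l-1}),\qquad \delta_l=T^{d_l}_{t_{l-1}}\omega_l,\qquad \mu_l=\mu_{l-1}+\delta_l,\tag{3}$$
and take as $t_l$ the least fixed point of $\mu_l$ in $[t_{l-1},r]$. Let $\rho_l=\varphi-\mu_{l-1}-\omega_l$. Since $\deg\delta_l\leqslant m_l$,
$$\omega_{l+1}=\omega_l-\delta_l,\quad \rho_{l+1}=\rho_l\qquad\text{if $l$ and $l+1$ belong to the same step.}\tag{4}$$

We call a polynomial *positive at* $t$ if its value and all its derivatives at $t$ are non-negative. If $g$ is positive at $t$, so are $T^m_tg$ and $g-T^m_tg$, and $g$ is positive at every larger point.

**Lemma 2.1.** *The sequence $\{t_l\}$ is well defined, and $\mu_{l-1}$, $\omega_l$, $\rho_l$ and $\varphi-\mu_l$ are positive at $t_{l-1}$. If the plan is infinite, then $t_l\to r$.*

**Proof.** Suppose that $\mu_{l-1}$, $\omega_l$ and $\rho_l$ are positive at $t_{l-1}$, as happens for $l=1$. Then so are $\delta_l$, $\omega_l-\delta_l$, $\mu_l$ and $\varphi-\mu_l=(\omega_l-\delta_l)+\rho_l$. Hence $\mu_l(t_{l-1})\geqslant t_{l-1}$ and $\mu_l(r)\leqslant r$, and $t_l$ exists.

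If round $l+1$ is in the same step, the induction continues by (4). Otherwise $\omega_{l+1}$ and $\rho_{l+1}$ are a Taylor polynomial of $\varphi-\mu_l$ at $t_l$ and its remainder, so they are positive at $t_l$.

In the first round of a step we have $t_l\geqslant\mu_l(t_{l-1})=\varphi(t_{l-1})$. So for an infinite plan the limit $t\leqslant r$ satisfies $p(t)\leqslant0$, and $t=r$. $\square$

The next lemma writes the increments of $\{t_l\}$ as the solution of a polynomial system with non-negative coefficients. This system will give the worst equation in Section 4.

Fix a number $R$ of rounds and put
$$\xi_i=t_i-t_{i-1}\quad(1\leqslant i\leqslant R),\qquad \xi_{R+1}=r-t_R.$$
A *word* is a sequence $\alpha=(i_1,\dots,i_j)$, $0\leqslant j\leqslant q+1$, of letters from $\{1,\dots,R+1\}$. We write $c_\alpha=c_j$ and $y^\alpha=y_{i_1}\cdots y_{i_j}$. The word is *visible in round* $l\leqslant R$ if it has

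- at most $m_l$ letters $\geqslant l^*$, and
- at most $d_l$ letters $\geqslant l$,

counted with repetitions. Let $\nu(\alpha)$ be the first round in which $\alpha$ is visible, or $R+1$ if there is none, and let
$$\lambda(\alpha)=\max\{\nu(\alpha),i_1,\dots,i_j\}.$$

**Lemma 2.2.** *For $1\leqslant i\leqslant R+1$,*
$$\xi_i=\sum_{\lambda(\alpha)=i}c_\alpha\xi^\alpha.\tag{5}$$

**Proof.** For $y\in\mathbb R^{R+1}$ let $\sigma(y)$ be the sum of its coordinates. Then $\varphi(\sigma(y))=\sum_\alpha c_\alpha y^\alpha$. Let $Y_l$ be the set of those $y$ with $y_i=\xi_i$ for $i<l$. These sets decrease with $l$.

On $Y_l$ we have $\sigma(y)-t_{l-1}=y_l+\dots+y_{R+1}$. So, for any polynomial $g$, the function $(T^d_{t_{l-1}}g)(\sigma(y))$ on $Y_l$ is the part of $g(\sigma(y))$ of degree at most $d$ in $y_l,\dots,y_{R+1}$.

We show by induction that
$$\mu_l(\sigma(y))=\sum_{\nu(\alpha)\leqslant l}c_\alpha y^\alpha,\qquad y\in Y_l,\quad 0\leqslant l\leqslant R.\tag{6}$$
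This is clear for $l=0$. Assume it for all indices below $l$, and put $e=l^*$. By (3), on $Y_e$ the function $\omega_e(\sigma(y))$ is the sum of $c_\alpha y^\alpha$ over the words that have $\nu(\alpha)\geqslant e$ and at most $m_l$ letters $\geqslant e$.

Every word with $e\leqslant\nu(\alpha)<l$ is among these, and $\omega_l=\omega_e-(\mu_{l-1}-\mu_{e-1})$ by (4). Hence, on $Y_l$, the function $\omega_l(\sigma(y))$ is the sum over the words that have $\nu(\alpha)\geqslant l$ and at most $m_l$ letters $\geqslant e$. Passing to $\delta_l$ keeps those with at most $d_l$ letters $\geqslant l$. These are exactly the words with $\nu(\alpha)=l$, and (6) follows.

Taking $y=(\xi_1,\dots,\xi_l,0,\dots,0)$ in (6) gives
$$t_l=\mu_l(t_l)=\sum_{\lambda(\alpha)\leqslant l}c_\alpha\xi^\alpha .$$
Also $r=\varphi(r)=\sum_\alpha c_\alpha\xi^\alpha$. Subtracting consecutive equalities we obtain (5). $\square$

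In a linear plan, a word with two or more letters, all of them $\geqslant l$, is not visible in rounds $1,\dots,l$. So (5) gives
$$r-t_l\geqslant c_j(r-t_{l-1})^j,\qquad 2\leqslant j\leqslant q+1,\tag{7}$$
and in particular $t_l<r$. Moreover $\mu_l(t)-t$ is then affine, with slope $A_l\leqslant p'(t_{l-1})<0$. With $g_l=T^{m_l}_{t_{l^*-1}}p$, the recurrence (3) becomes
$$t_l=t_{l-1}-A_l^{-1}g_l(t_{l-1}),\qquad A_l=\begin{cases}g_l'(t_{l-1}),&d_l=1,\\ A_{l-1},&d_l=0.\end{cases}\tag{8}$$

Repeating one type of step, or a group of steps, we obtain the classical methods of Table 1. For a given plan, $\varepsilon_n$ denotes the value of $r-t_l$ at the end of the $n$th step, and $\varepsilon_0=r$.

Table 1. Plans and their methods

| Repeated steps | Method |
|---|---|
| $(m;1)$, any $m\geqslant1$ | Newton |
| $(2;1,0)$ | Chebyshev |
| $(2;1,1)$ | Super-Halley |
| $(2;2)$ | Euler (zero of the quadratic Taylor polynomial) |
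| $(m;1,\dots,1)$ | Newton steps on the Taylor polynomial of degree $m$ [15] |
| $(m;1),(m;0),\dots,(m;0)$ | Newton steps with a frozen derivative [13] |

**Theorem 2.3.** (a) *Let the plan repeat the step $(m;1,\dots,1)$ with $k$ rounds, and let $\beta=\min\{m+1,2^k\}$. Then*
$$\varepsilon_{n+1}\geqslant\max\big\{c_{m+1}\varepsilon_n^{m+1},\ c_2^{2^k-1}\varepsilon_n^{2^k}\big\}.\tag{9}$$
*If $r$ is a simple root, then $\varepsilon_{n+1}=O(\varepsilon_n^\beta)$.*

(b) *Let $q\geqslant2$ and let $r$ be a double root. Then $\varepsilon_{n+1}/\varepsilon_n$ tends to $1/2$ for Newton's method and to $1/4$ for the Super-Halley method. For Euler's method, $\varepsilon_{n+1}=O(\varepsilon_n^{3/2})$.*

**Proof.** (a) Let $e$ be the first round of step $n+1$. A word of $m+1$ letters, all of them $\geqslant e$, is not visible in this step or in any earlier one. So (5) gives the first bound in (9). The second follows from (7).

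Let $r$ be simple and $g=T^m_{t_{e-1}}p$. On $[t_{e-1},r]$ we have $g'\leqslant p'(r)<0$ and $0\leqslant g''\leqslant p''(r)$. Also $g(r)=O(\varepsilon_n^{m+1})$. By (8) and Taylor's formula, each round of the step satisfies
$$r-t_l\leqslant C\big(\varepsilon_n^{m+1}+(r-t_{l-1})^2\big),$$
with $C$ independent of $n$. It remains to apply this $k$ times.

(b) As $t\to r$ we have $-p(t)/p'(t)\sim(r-t)/2$ and $L_p(t)\to1/2$, which gives the two limits. In Euler's method $t_{n+1}$ is a zero of $T^2_{t_n}p$, so $p(t_{n+1})=O(\varepsilon_n^3)$. Since $p(t)\geqslant c(r-t)^2$ on $[0,r]$ for some $c>0$, the last assertion follows. $\square$

## 3. The methods in Banach spaces

Let $X$ and $Y$ be real Banach spaces and $x_0\in X$. We denote by $\mathcal K(p)$ the class of operators $F:\Omega\to Y$, $q$ times Fréchet differentiable on an open convex set $\Omega\subseteq X$, such that:

(i) $\Omega$ contains the closed ball $\overline{B(x_0,r)}$.

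(ii) $\Gamma_0=F'(x_0)^{-1}$ exists and is bounded.

(iii) $\|\Gamma_0F(x_0)\|\leqslant a$ and $\|\Gamma_0F^{(j)}(x_0)\|\leqslant b_j$ for $2\leqslant j\leqslant q$.

(iv) $\|\Gamma_0(F^{(q)}(x)-F^{(q)}(y))\|\leqslant b_{q+1}\|x-y\|$ for $x,y\in\Omega$.

For $q=1$ these are the Kantorovich conditions. For $q=2$ they are those of Ref. [9], apart from the choice of the ball. After a translation we may suppose $x_0=0$.

The *method of the plan* starts from $P_0(x)=F'(0)x$ and forms the polynomial operators
$$P_l=P_{l-1}+T^{d_l}_{x_{l-1}}T^{m_l}_{x_{l^*-1}}(F-P_{l-1}).\tag{10}$$
The iterate $x_l$ is the zero of $P_l$ obtained as the limit of the iteration $y\mapsto y-\Gamma_0P_l(y)$ started at $x_{l-1}$.

For a linear plan $P_l$ is affine, and $x_l$ is given by (8) with $F$ in place of $p$. For instance, take a step of type $(2;1,1)$ from $z$, and let $v=-F'(z)^{-1}F(z)$. The first round gives $z+v$. The second gives
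$$z+v-\tfrac12\big[F'(z)+F''(z)(v,\cdot)\big]^{-1}F''(z)(v,v),$$
which is (1).

Let $G:\Omega\to X$, and let $g$ be a real polynomial of degree at most $q+1$. We write $G\prec g$ *at* $(x,t)$ if $\|G^{(j)}(x)\|\leqslant g^{(j)}(t)$ for $0\leqslant j\leqslant q$, and $G^{(q)}$ is Lipschitz on $\Omega$ with constant $g^{(q+1)}$. The following lemma is a form of the majorant principle.

**Lemma 3.1.** *Let $G\prec g$ at $(x,t)$, where $\|x\|\leqslant t\leqslant r$.*

(a) *For $m\leqslant q$ we have $T^m_xG\prec T^m_tg$ and $G-T^m_xG\prec g-T^m_tg$ at $(x,t)$.*

(b) *If $\|x'-x\|\leqslant t'-t$ and $t'\leqslant r$, then $G\prec g$ at $(x',t')$, and $\|G(x')-G(x)\|\leqslant g(t')-g(t)$.*

(c) *Suppose $\|G(x)-x\|\leqslant g(t)-t$ and $g(r)\leqslant r$. Let $t'$ be the least fixed point of $g$ in $[t,r]$. Then the iterates of $G$ from $x$ converge to a fixed point $x'$ with $\|x'-x\|\leqslant t'-t$.*

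**Proof.** Part (a) follows from the definition. By Taylor's formula,
$$\|G^{(j)}(x')-G^{(j)}(x)\|\leqslant\sum_{i=j+1}^{q+1}g^{(i)}(t)\frac{(t'-t)^{i-j}}{(i-j)!}=g^{(j)}(t')-g^{(j)}(t),$$
which gives (b). In (c), the iterates $s_i$ of $g$ from $t$ increase to $t'$. By (b) and induction, the iterates $y_i$ of $G$ satisfy $\|y_{i+1}-y_i\|\leqslant s_{i+1}-s_i$. $\square$

**Theorem 3.2.** *Each $F\in\mathcal K(p)$ has a unique zero $x^*$ in $\overline{B(x_0,r)}$. For every plan the iterates $x_l$ are well defined, and*
$$\|x_l-x_{l-1}\|\leqslant t_l-t_{l-1},\qquad \|x^*-x_l\|\leqslant r-t_l.\tag{11}$$

**Proof.** Put $\Phi=I-\Gamma_0F$. Then $\Phi\prec\varphi$ at $(0,0)$. By Lemma 3.1(c), the iterates $y_i$ of $\Phi$ from $0$ converge to a zero $x^*$ of $F$ with $\|x^*\|\leqslant r$. Let $s_i$ be the iterates of $\varphi$ from $0$. For any zero $y$ in the ball, Lemma 3.1(b) gives $\|y-y_i\|\leqslant r-s_i$ by induction. So $y=x^*$.

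Let $M_l=I-\Gamma_0P_l$ and
$$W_l=T^{m_l}_{x_{l^*-1}}(\Phi-M_{l-1}),\qquad D_l=T^{d_l}_{x_{l-1}}W_l,\qquad Z_l=\Phi-M_{l-1}-W_l.$$
Then $M_0=0$, $M_l=M_{l-1}+D_l$, and the analogue of (4) holds. We prove the following for $l\geqslant1$:

[I$_l$] $\|x_{l-1}\|\leqslant t_{l-1}$ and $M_{l-1}(x_{l-1})=x_{l-1}$.

[II$_l$] $M_{l-1}\prec\mu_{l-1}$, $W_l\prec\omega_l$ and $Z_l\prec\rho_l$ at $(x_{l-1},t_{l-1})$.

For $l=1$ we use Lemma 3.1(a). Suppose both statements hold for $l$. At $(x_{l-1},t_{l-1})$ we have
$$D_l\prec\delta_l,\qquad W_l-D_l\prec\omega_l-\delta_l,\qquad M_l\prec\mu_l,\qquad \Phi-M_l\prec\varphi-\mu_l.\tag{12}$$
The first two relations come from Lemma 3.1(a), and the others follow by addition. Moreover,
$$\|M_l(x_{l-1})-x_{l-1}\|=\|D_l(x_{l-1})\|\leqslant\delta_l(t_{l-1})=\mu_l(t_{l-1})-t_{l-1}.$$
So Lemma 3.1(c) gives $x_l$, the first inequality in (11), and [I$_{l+1}$].

By Lemma 3.1(b), the relations (12) and $Z_l\prec\rho_l$ also hold at $(x_l,t_l)$. Then [II$_{l+1}$] follows from (4) inside a step, and from Lemma 3.1(a) at the start of a new step.

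Finally, the last relation in (12), taken at $(x_l,t_l)$, gives $\|\Phi(x_l)-x_l\|\leqslant\varphi(t_l)-t_l$. By Lemma 3.1(c), $\Phi$ has a fixed point within $r-t_l$ of $x_l$. This point lies in the ball, so it is $x^*$. $\square$

**Note.** For a linear plan, the operator $A_l=P_l'$ satisfies $\|I-\Gamma_0A_l\|\leqslant\varphi'(t_{l-1})<1$. So each round consists in solving one non-singular linear system.

## 4. Optimality of the methods

An *algorithm following a plan* is a deterministic rule that knows $X$, $Y$, $x_0$ and $p$. In round $l$ it uses all the answers of the previous rounds to choose finitely many questions of the form
$$F^{(j)}(z)(v_1,\dots,v_{j-i},\underbrace{\cdot,\dots,\cdot}_{i}),\qquad 0\leqslant i\leqslant j\leqslant m_l,\quad i\leqslant d_l.\tag{13}$$
Each answer is the whole $i$-linear operator, or the statement that $z\notin\Omega$. The directions $v_s$ are arbitrary. A point $z$ not used before may appear only in the first round of a step. After $R$ rounds the algorithm returns a point $\hat x\in X$.

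Nothing is assumed about the form, continuity or cost of the rule. We say that the algorithm has *width* $Q\geqslant1$ if each round introduces at most $Q$ new vectors, counting both points and directions.

The method (10) follows its plan with width one. Indeed, with $z=x_{l^*-1}$, round $l$ only needs the questions (13) in which all directions equal $x_{l-1}-z$.

To obtain a lower bound we hide each unknown of the system (5) among many coordinates. This requires two lemmas.

**Lemma 4.1.** *Given $Q$ vectors in $\ell^1(K)$, there are a set $K'\subseteq K$ and a projection of $\ell^1(K)$ onto $\ell^1(K')$, of norm at most one, that annihilates them. The set $K'$ is infinite if $K$ is, and otherwise has $\lfloor |K|/(Q+1)\rfloor$ elements.*

**Proof.** Divide $K$ into groups of $Q+1$ indices, and discard the indices left over. On each group choose non-zero weights $(w_k)$ such that $\sum w_kv_k=0$ for each of the $Q$ vectors $v$. Here non-zero means that not all $w_k$ vanish. Scale them so that $\max|w_k|=w_{k'}=1$ for some index $k'$. The map $v\mapsto(\sum w_kv_k)e_{k'}$ is a projection of norm one. Take the direct sum of these maps over all groups. $\square$

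Let $X=\ell^1(K)$, and let $\sigma(x)$ be the sum of the coordinates of $x$. Split $K$ into sets $K^1_0,\dots,K^{R+1}_0$, with coordinate projections $\Pi^i_0$. We regard the output $\hat x$ as a vector submitted in round $R+1$.

After seeing the vectors submitted in round $l$, we make the following choices.

- For each $i\geqslant l$, apply Lemma 4.1 in $\ell^1(K^i_{l-1})$ to the images of the new vectors under $\Pi^i_{l-1}$. Composing with $\Pi^i_{l-1}$, we get a projection $\Pi^i_l$ of $X$ onto a subspace $\ell^1(K^i_l)$.
- Choose a coordinate vector $u_l=e_k$ with $k\in K^l_l$.

These choices are possible if all the sets $K^i_0$ are infinite. For width $Q$ it is enough that $|K^i_0|\geqslant(Q+1)^i$. For $l\leqslant i$ we have
$$\|\Pi^i_lx\|\leqslant\|\Pi^i_0x\|,\qquad \Pi^i_lu_i=u_i,\qquad \Pi^i_lv=0\ \text{ for all $v$ submitted in rounds }1,\dots,l.\tag{14}$$

To each word $\alpha=(i_1,\dots,i_j)$ we attach a $j$-linear operator $B_\alpha$. Write $\nu=\nu(\alpha)$ and $\lambda=\lambda(\alpha)$. For $y_1,\dots,y_j\in X$ put
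$$w_s=\Pi^{i_s}_{\min\{i_s,\nu\}}\,y_s.$$
If $\lambda>\nu$, let $s_0$ be the first position with $i_{s_0}=\lambda$. Define
$$B_\alpha(y_1,\dots,y_j)=\begin{cases}\Big(\prod_{s}\sigma(w_s)\Big)\,u_\nu,&\lambda=\nu,\\[2mm] \Big(\prod_{s\neq s_0}\sigma(w_s)\Big)\,w_{s_0},&\lambda>\nu.\end{cases}\tag{15}$$
The operator $B_\alpha$ depends only on the choices made in rounds $1,\dots,\nu(\alpha)$. In the second case it will carry the vector $u_\lambda$, although $u_\lambda$ has not yet been chosen. Finally let
$$G_l(x)=x-\sum_{\nu(\alpha)\leqslant l}c_\alpha B_\alpha(x,\dots,x),\qquad G=G_{R+1}.$$

**Lemma 4.2.** (a) *We have $G'(0)=I$ and $G\in\mathcal K(p)$. The zero of $G$ in $\overline{B(0,r)}$ is $x^*=\sum_i\xi_iu_i$.*

(b) *The operators $G$ and $G_l$ give the same answers to the questions of round $l$.*

(c) $\|\hat x-x^*\|\geqslant r-t_R$.

**Proof.** (a) By (14), the sum over all words of length $j$ satisfies
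$$\sum_\alpha\|B_\alpha(y_1,\dots,y_j)\|\leqslant\prod_{s=1}^j\sum_{i=1}^{R+1}\|\Pi^i_0y_s\|=\prod_{s=1}^j\|y_s\|.$$
Hence $\|G(0)\|\leqslant a$ and $\|G^{(j)}(0)\|\leqslant j!\,c_j=b_j$ for $2\leqslant j\leqslant q+1$. Also $G'(0)=I$, because $c_1=0$. As $G$ has degree at most $q+1$, it belongs to $\mathcal K(p)$.

Let $x^*=\sum\xi_iu_i$. If all $y_s=x^*$, then $w_s=\xi_{i_s}u_{i_s}$. So in both cases of (15),
$$B_\alpha(x^*,\dots,x^*)=\xi^\alpha u_{\lambda(\alpha)}.$$
By Lemma 2.2, $G(x^*)=0$. Moreover $\|x^*\|=r$.

(b) Let $\nu(\alpha)>l$. The contribution of $\alpha$ to a question (13) is a sum of values of $B_\alpha$. In each of them at most $m_l$ positions hold a direction or a free argument, at most $d_l$ hold a free argument, and the remaining positions hold $z$. Since $\alpha$ is not visible in round $l$, one of two cases occurs.

Suppose that $\alpha$ has more than $m_l$ letters $\geqslant l^*$. Then one of these positions, say $s$, holds $z$. The point $z$ was submitted no later than round $l^*$, and $\min\{i_s,\nu\}\geqslant l^*$. So $w_s=0$ by (14).

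Suppose that $\alpha$ has more than $d_l$ letters $\geqslant l$. Then one of these positions holds $z$ or a direction. Now $\min\{i_s,\nu\}\geqslant l$, and again $w_s=0$.

In both cases the contribution vanishes.

(c) By (14), $\Pi^{R+1}_{R+1}(x^*-\hat x)=\xi_{R+1}u_{R+1}$, and this projection has norm at most one. $\square$

**Theorem 4.3.** *Fix a plan and a number $R$ of rounds, and let $X=Y=\ell^1$. Then*
$$\min_{\text{algorithms}}\ \sup_{F\in\mathcal K(p)}\|\hat x-x^*\|=r-t_R,\tag{16}$$
*where the minimum is taken over all deterministic algorithms following the plan. It is attained by the method* (10).

*For algorithms of width $Q$, the same holds in $\mathbb R^N$ with the 1-norm whenever $N\geqslant\sum_{i=1}^{R+1}(Q+1)^i$.*

**Proof.** Run any algorithm. When it asks the questions of round $l$, make the choices of that round. They determine $G_l$, and we answer according to $G_l$. When the algorithm returns $\hat x$, make the choices of round $R+1$.

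By Lemma 4.2(b), this is the run of the algorithm on the single operator $G$. By parts (a) and (c), $G\in\mathcal K(p)$ and the error is at least $r-t_R$. By Theorem 3.2, the error of the method (10) is at most $r-t_R$ on the whole class. $\square$

For large problems, directional derivatives are often cheap and the main cost lies in the linear systems. We therefore consider a second kind of algorithm.

Given a linear plan, a *matrix-free algorithm* is a deterministic rule that proceeds in round $l$ as follows.

1. It asks for vectors $F^{(j)}(z)(v_1,\dots,v_j)$, $0\leqslant j\leqslant m_l$, one after another. Each question may depend on all previous answers. There is no bound on their number, but it must be finite whatever the answers are.
2. It submits finitely many systems $As=y$, with arbitrary $y\in Y$, and receives their solutions or the statement that $A$ is not invertible. If $d_l=1$, then $A$ may be any linear combination of operators $F^{(j)}(z)(v_1,\dots,v_{j-1},\cdot)$ with $1\leqslant j\leqslant m_l$. If $d_l=0$, then $A$ must have been used in an earlier round.

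As before, new points $z$ may appear only in the first round of a step.

**Theorem 4.4.** *For a linear plan and $X=Y=\ell^1$, the equality* (16) *also holds when the minimum is taken over all matrix-free algorithms. It is attained by the same method.*

**Proof.** By (8), the method of the plan is matrix-free. For the lower bound we take $F=UG$, where $U$ is an automorphism of $X$ that is built during the run. Then $\Gamma_0F=G$, so $F$ belongs to $\mathcal K(p)$ and has the same zero as $G$.

We postpone the choices of round $l$ until its systems have been submitted. Consider a vector question of this round. By Lemma 4.2(b), the words with $\nu(\alpha)>l$ will contribute nothing. A word with $\nu(\alpha)=l$ and some letter $\geqslant l$ will contribute nothing either, by (14), because no argument is free. The other words with $\nu(\alpha)=l$ contribute multiples of $u_l$, with coefficients determined by earlier rounds. So the answer for $G$ will be $w+\gamma u_l$, where $w\in X$ and $\gamma\in\mathbb R$ are already known.

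Suppose that at the start of round $l$ the map $U$ is defined, linear and injective on a finite-dimensional subspace $E$ of $X$. Initially $E=\{0\}$. Regard $E$ as a subspace of $X\oplus\mathbb R$. For each question, add $(w,\gamma)$ to $E$, extend $U$ injectively, and answer $U(w,\gamma)$.

When the systems are submitted, make the choices of round $l$. Count as submitted vectors all the points and directions of the round, and also the $X$-components of a basis of $E$. Then $\Pi^l_l(w+\gamma u_l)=\gamma u_l$ for $(w,\gamma)\in E$. So the map $(w,\gamma)\mapsto w+\gamma u_l$ is injective on $E$, and we use it to identify $E$ with a subspace of $X$ again.

Next extend $U$ injectively so that its range contains the right-hand sides $y$. For each system, let $A_G$ be the operator formed from $G$ as $A$ is formed from $F$. It is known, by Lemma 4.2(b) applied to the round in which $A$ first appeared. Answer $A_G^{-1}U^{-1}y$, or report that $A$ is not invertible if $A_G$ is not.

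At the end, $U$ is an isomorphism between two finite-dimensional subspaces of $X$. Extend it to an automorphism of their sum, and by the identity on a closed complement. All the answers are then correct for $F=UG$, and Lemma 4.2(c) applies. $\square$

Taking the plans of Table 1, we obtain the result announced in the introduction.

**Corollary 4.5.** *Let $q=2$ and $X=Y=\ell^1$. Consider deterministic algorithms that make $n$ steps. In each step they evaluate $F$ and $F'$ at a finite set of points, and then ask one finite set of questions about $F''$ at points already used. The least worst-case error on $\mathcal K(p)$ is attained*

(a) *by Chebyshev's method, if the questions are vectors $F''(z)(v,w)$;*

(b) *by the Super-Halley method, if they are linear operators $F''(z)(v,\cdot)$;*

(c) *by Euler's method, if they are bilinear operators $F''(z)$.*

*In each case it equals the error $\varepsilon_n$ of that method for $p$. With one point and one direction per step,* (b) *also holds in $\mathbb R^N$ with the 1-norm for $N\geqslant4^{n+1}$.*

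**Proof.** Apply Theorem 4.3 to the steps $(2;1,0)$, $(2;1,1)$ and $(2;2)$. In case (c) we may suppose that $F''$ is evaluated at every point together with $F$ and $F'$. For the last assertion take $Q=1$ and $R=2n$. $\square$

**Note.** An algorithm that follows a linear plan for $R$ rounds also follows the plan made of $R$ steps $(q;1)$, whose method is Newton's. So, in the worst case in $\ell^1$, $n$ Super-Halley steps are never better than $2n$ Newton steps. What they save is half of the evaluation points. For quadratic $p$ this saving costs no accuracy, by Theorem 2.7 of Ref. [9].

In the same way, apply Theorem 4.4 to steps $(q;1)$ and $(q;0)$. It shows that in $\ell^1$ no matrix-free algorithm has a smaller worst-case error than Newton's method with frozen derivatives, if both form new operators and solve systems in the same pattern.

**Corollary 4.6.** *Let $q\geqslant2$, let $r$ be a double root of $p$, and let $X=Y=\ell^1$. To guarantee an error at most $\varepsilon$ on $\mathcal K(p)$, an algorithm following a linear plan needs at least $(1-o(1))\log_2(1/\varepsilon)$ rounds as $\varepsilon\to0$. The Super-Halley method needs $(1+o(1))\log_2(1/\varepsilon)$ rounds. Euler's method needs $O(\log\log(1/\varepsilon))$ rounds.*

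**Proof.** Combine Theorem 4.3, the preceding Note and Theorem 2.3(b). $\square$

The exact constants above depend on the norm. The order of convergence does not, and the next result applies for instance to Hilbert spaces and to $C[0,1]$.

**Corollary 4.7.** *Let $X=Y$ be any infinite-dimensional real Banach space. Let the plan repeat the step $(m;1,\dots,1)$ with $k$ rounds. Suppose that $r$ is simple and $b_2,b_{m+1}>0$. Let $E_n$ be the infimum of the worst-case errors on $\mathcal K(p)$, after $n$ steps, of the algorithms of a fixed width $Q$ following the plan. Then*
$$\lim_{n\to\infty}\big(\log(1/E_n)\big)^{1/n}=\beta=\min\{m+1,2^k\}.$$

**Proof.** By Lemma 2.1 and Theorems 2.3(a) and 3.2, there is $c>0$ such that $\log(1/E_n)\geqslant c\beta^n$ for large $n$.

Put $N=(Q+1)^{kn+2}$. By Auerbach's lemma and the Hahn–Banach theorem, $X$ contains $N$ unit vectors that have biorthogonal functionals of norm one. Give $\mathbb R^N$ the 1-norm. These vectors and functionals define operators $J:\mathbb R^N\to X$ and $S:X\to\mathbb R^N$ with $SJ=I$, $\|J\|\leqslant1$ and $\|S\|\leqslant N$.

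Let $\tilde p$ be the polynomial (2) with $b_jN^{-j}$ in place of $b_j$. Its smallest positive root lies in $[a,r]$. If $G$ is an operator of Lemma 4.2 for $\tilde p$ on $\mathbb R^N$, with zero $x^*$, then
$$F(x)=x-J\big(Sx-G(Sx)\big)$$
belongs to $\mathcal K(p)$, and its zero in the ball is $Jx^*$.

A question about $F$ can be answered from the same question about $G$, with $S$ applied to the point and the directions. So an algorithm on $X$ gives one on $\mathbb R^N$, of the same width, with output $S\hat x$. By the proof of Theorem 4.3, for some $G$ we have $\|\hat x-Jx^*\|\geqslant\tilde\varepsilon_n/N$, where $\tilde\varepsilon_n$ is the error for $\tilde p$.

By (9), $\tilde\varepsilon_{i+1}\geqslant c'N^{-2\beta}\tilde\varepsilon_i^{\,\beta}$, with $c'>0$ independent of $n$. Also $\tilde\varepsilon_0\geqslant a$. Hence $\log(1/E_n)=O(\beta^n\log N)=O(n\beta^n)$. $\square$

## 5. Examples

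The first example compares the Super-Halley method with the other methods built from $L_F$. The second gives numerical values of the minimax errors.

**Example 1.** Let $q=2$, $b_2>0$ and $\tau=ab_2$. Since $p$ has a positive root, $\tau\leqslant1/2$. Consider the methods of Gander's form [6],
$$x\mapsto x-H(L_F(x))F'(x)^{-1}F(x),\qquad H(t)=1+\sum_{j\geqslant1}h_jt^j,$$
where the series has radius of convergence larger than $\tau$. All of them use the same information as (1), which corresponds to $h_j=1/2$ for every $j$.

Let $X=\ell^1$, with basis $e_*,e_0,e_1,\dots$. Let $B$ be the symmetric bilinear operator with $B(e_0,e_j)=e_{j+1}$ for $j\geqslant0$, and with value $e_*$ on every other pair of basis vectors. The operator
$$F(x)=x-ae_0-\frac{b_2}{2}B(x,x)-\frac{b_3}{6}\sigma(x)^3e_*$$
belongs to $\mathcal K(p)$ and satisfies $\sigma(F(x))=-p(\sigma(x))$. So $\sigma$ maps the iterates of $I-F$ from $0$ to those of $\varphi$, and $\sigma(x^*)=r$. Solving for the coordinates in turn, we find
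$$x^*=ae_0+\frac a2\sum_{j\geqslant1}\tau^je_j+\varepsilon_1e_*,\qquad \varepsilon_1=r-a\Big(1+\frac{\tau}{2(1-\tau)}\Big).$$
Here $\varepsilon_1$ is the first Super-Halley error for $p$.

Since $L_F(0)=\tau B(e_0,\cdot)$, the first step of the method $H$ gives $\hat x=ae_0+a\sum h_j\tau^je_j$. Therefore
$$\|x^*-\hat x\|=\varepsilon_1+a\sum_{j\geqslant1}\Big|h_j-\frac12\Big|\tau^j.$$
Thus the Super-Halley method is the only method of this form whose first step is optimal. In the Chebyshev–Halley family [8], where $h_j=\theta^{j-1}/2$, every admissible $\theta\neq1$ has a larger worst-case error after one step. This includes the values slightly above $1$, although their first step gets closer to the root of $p$ itself.

**Example 2.** Take $q=2$, $a=3/5$, $b_2=2/5$ and $b_3=6/5$. Then
$$p(t)=\tfrac15(1-t)^2(t+3),$$
and $r=1$ is a double root. Table 2 lists $\varepsilon_n$, rounded to four decimals. By Theorem 4.3 and Corollary 4.5, each entry is the least error that a deterministic algorithm can guarantee on $\mathcal K(p)$ in $\ell^1$ after $n$ steps with the indicated information.

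Table 2. Minimax errors

| $n$ | $F$, $F'$ (Newton) | also $F''(z)(v,w)$ (Chebyshev) | also $F''(z)(v,\cdot)$ (Super-Halley) | also $F''(z)$ (Euler) |
|---|---|---|---|---|
| 1 | 0.4000 | 0.3280 | 0.3053 | 0.3028 |
| 2 | 0.1882 | 0.1177 | 0.0798 | 0.0602 |
| 3 | 0.0917 | 0.0435 | 0.0202 | 0.0063 |
| 4 | 0.0453 | 0.0162 | 0.0051 | 0.0002 |

The Super-Halley errors are divided by about four in each step. Only the last column decreases superlinearly, in agreement with Corollary 4.6.
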